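\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{Individual Confidential Computing over Non-Uniform Information:
A Corrected Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Tarnopolsky, Deng, Ramkumar,
Raviv, and Cohen on masking non-uniform data $X\in\bF_q^n$ with a random
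linear code so that any $r$ symbols stay hidden from an untrusted service
provider. The theorem is false as stated, so it has no proof at full
strength. We give two counterexamples, one of which defeats every linear
code, and we prove a corrected theorem by a single collision count. For
every source and every leakage parameter $\epsilon\le1$, the original
leakage bound and success probability hold once the term
$\max_{\cR}H_p(X_{\cR})$ in the key size is replaced by
$r+\log_q\binom nr$. Neither half of this change suffices alone. The same
argument proves the original statement, with its original key size, when
the R\'enyi order is $p\ge3$ and $\epsilon\le(nq)^{-2r}$.
\end{abstract}

\section{Introduction}

A user who hands data to a third party for computation may have to keep it
secret from that same party. Several frameworks address this risk.
Differential Privacy limits the effect of one record on the
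output~\cite{dwork}. Perfect Privacy asks that the released data be
independent of a sensitive variable~\cite{calmon}. Coded computing hides
the data from bounded coalitions of workers~\cite{yu}.

In this paper, the adversary is the whole provider, and the goal is to
protect each set of $r$ data symbols, as in Perfect Subset
Privacy~\cite{raviv}. For uniform data, Deng et al.~\cite{deng} attain this
goal by adding a random codeword, and show how polynomials can still be
evaluated on the masked data. Tarnopolsky et al.~\cite{icc} treat
non-uniform data under the name \textit{Individual Confidential Computing
(ICC)}. Their main theorem states a key size at which a random linear code
leaks little. Its proof imports the smoothing theorem of Pathegama and
Barg~\cite{pb}, a $p$-th moment estimate that sorts tuples of codewords by
rank, and then converts variational distance into R\'enyi divergence and
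mutual information.

In this work, we show that the key size in~\cite{icc} is too small in
general, for two separate reasons. It does not pay for the number of
subsets to be protected, and it treats $H_p(X)-H_p(X_{\cR})$ as a
conditional entropy. We therefore do not prove the statement as printed. We
prove a version with both points corrected, and recover the printed
statement for $p\ge3$ and $\epsilon\le(nq)^{-2r}$. The proof is one
collision count followed by the inequalities of Jensen, Minkowski, and
Markov. It uses no higher moments of the code, no variational distance, and
no lemma from~\cite{icc} or~\cite{pb}.

The tools come from privacy amplification. The collision count is the one
behind the leftover hash lemma~\cite{ill,bbcm}. It is applied to additive
masks in~\cite{ds} and to linear codes in~\cite[Prop.~3.7]{pb}. The use of
$(1+u)^s\le1+u^s$ to bound leakage is due to Hayashi~\cite{hayashi}. The
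closest earlier argument is that of Matsumoto and
Hayashi~\cite[Sec.~III]{mh}, who bound an exponential moment of the leakage
of dependent, non-uniform messages and take a union bound over subsets. Our
proof is a variant of theirs, in which Minkowski's inequality keeps the
cost of the union at $\log_q\binom nr$ key symbols. What we add is the
counterexamples and the resulting repair of~\cite{icc}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:metrics}
defines the leakage and entropy measures. Section~\ref{sec:prelim} contains
the collision count and the decoding argument. Section~\ref{sec:main}
states and proves our results.

\section{Computation System Model}\label{sec:model}

We use the model of~\cite{deng,icc}. The data is a random row vector
$X\in\bF_q^n$ with distribution $p_X$. In the \textit{storage phase}, the
user draws a key $K\sim\mathrm{Unif}(\bF_q^m)$, where $1\le m\le n$, keeps
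it, and uploads
\[
  \tX=X+KG .
\]
The matrix $G\in\bF_q^{m\times n}$ is public, and $X$, $K$, $G$ are
independent. In the \textit{computation phase}, the user names a polynomial
$f$ of total degree at most $d$ and must recover $f(X)$ from $K$ and the
provider's reply. The provider consists of an admin and $N$ workers, at
most $S$ of whom straggle. With security parameter $1\le r<n$, this is an
\textit{$(n,q,r,d,S)$ scheme}.

A random $G$ may be taken uniform over all $m\times n$ matrices or over
those of rank $m$. All our results hold for both ensembles.

\section{Privacy and Security Metrics}\label{sec:metrics}

Shannon showed that hiding all of $X$ takes a key of entropy at least
$H(X)$~\cite{shannon}. Shorter keys require a weaker guarantee. One may
restrict what the adversary observes~\cite{ow}, protect messages one at a
time~\cite{bn}, or limit the advantage in predicting functions of a
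high-entropy message~\cite{rw,ds}. In ICC the adversary sees all of $\tX$,
and leakage is measured on small sets of symbols.

Throughout, logarithms are to base $q$, and $\cR$ ranges over
$\binom{[n]}{r}$, the $r$-subsets of $[n]=\{1,\dots,n\}$. Entropies and
mutual informations are computed for a fixed value of $G$.

\begin{definition}[ICC~\cite{icc}]
The encoding satisfies ICC with leakage $\epsilon_c$ if
$I(\tX;X_{\cR})\le\epsilon_c$ for every $\cR$.
\end{definition}

Fix $p\ge2$ and write $s=(p-1)/p$, so that $1/p\le s<1$. The R\'enyi
entropy is
\[
  H_p(Y)=\frac1{1-p}\log\sum_y p_Y(y)^p .
\]
It is non-increasing in the order, so $n\ge H(Y)\ge H_2(Y)\ge H_p(Y)$ for
$Y\in\bF_q^n$. Arimoto's conditional entropy~\cite{arimoto} is defined by
\begin{equation}\label{eq:arimoto}
  q^{-sH_p(X|X_{\cR})}=\sum_z p_{X_{\cR}}(z)\,q^{-sH_p(X|X_{\cR}=z)},
\end{equation}
where $z$ always ranges over the support of $X_{\cR}$. It satisfies
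\begin{align}
  H_p(X|X_{\cR})&\ge\min_z H_p(X|X_{\cR}=z),\label{eq:worst}\\
  H_p(X|X_{\cR})&\ge H_p(X)-r.\label{eq:chain}
\end{align}
The first bound is immediate from~\eqref{eq:arimoto}. The second is the
weak chain rule~\cite{fb}, whose one-step proof is in
Appendix~\ref{app:chain}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Smoothing}

Adding a random codeword brings a high-entropy vector close to uniform. We
need only the second-moment form of this fact.

\begin{lemma}\label{lem:collision}
Let $Y\in\bF_q^n$ be independent of $(K,G)$. For each value of $G$, put
$\Delta(Y)=q^{\,n-H_2(Y+KG)}-1\ge0$. Then
\begin{align}
  H(Y+KG)&\ge n-\log(1+\Delta(Y)),\label{eq:shannon}\\
  \bE_G\,\Delta(Y)&\le q^{\,n-m-H_p(Y)}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{IEEEproof}
Inequality~\eqref{eq:shannon} restates $H\ge H_2$. With an independent copy
$(Y',K')$ of $(Y,K)$,
\[
  1+\bE_G\,\Delta(Y)=q^n\Pr[\,Y-Y'=(K'-K)G\,].
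\]
The event $K=K'$ contributes $q^{-m-H_2(Y)}\le q^{-m-H_p(Y)}$ to this
probability. Given $K\ne K'$, the vector $(K'-K)G$ is independent of $Y-Y'$
and uniform on $\bF_q^n$ or on $\bF_q^n\setminus\{0\}$, according to the
ensemble. So the event $K\ne K'$ contributes at most
$(1-q^{-m})/(q^n-1)\le q^{-n}$.
\end{IEEEproof}

\subsection{Code-Based Polynomial Computation Scheme}\label{sec:scheme}

The scheme and its correctness are due to~\cite{deng}. Let $RM_q(d,m)$ be
the linear code formed by the value tables of polynomials of degree at most
$d$ on $\bF_q^m$. Let $\cT$ be a multiset of $N$ points of $\bF_q^m$, any
$N-S$ of which contain an information set of this code, that is, a set of
positions that determines the codeword.
\begin{enumerate}[label=\roman*)]
\item The worker indexed by $T\in\cT$ stores $\tX-TG$.
\item Once $f$ is announced, it returns $g(T)\triangleq f(\tX-TG)$.
\item The admin forwards the answers on an information set.
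\end{enumerate}
Since $g$ is $f$ composed with an affine map, its value table lies in
$RM_q(d,m)$. The forwarded answers therefore determine $g(K)=f(X)$. This
holds for every $G$ and every $p_X$.

\section{Main Results}\label{sec:main}

We first record the assertion under study. Write
$h=\max_{\cR}H_p(X_{\cR})$.

\begin{claim}[{\cite[Thm.~1]{icc}}]\label{claim}
Let $X$ be non-uniform, $a>1$, $\epsilon>0$, and $p\ge2$ an integer. If
\begin{equation}\label{eq:printed}
  m\ge n+p+\log(1/\epsilon)-H_p(X)+h,
\end{equation}
then decoding is correct and, with probability at least $1-1/a$ over $G$,
the encoding satisfies ICC with leakage
\[
  \epsilon_c=\frac{p}{p-1}\log\Bigl(1+a\,2^{\frac{2p-1}{p}}
  (1+q^{-h})\,\epsilon^{1/p}\Bigr).
\]
\end{claim}

The following theorem is the corrected statement. ICC is the case
$\cF=\binom{[n]}r$.

\begin{theorem}\label{thm:main}
Let $X\in\bF_q^n$ have any distribution, let $a>1$, $\epsilon>0$, and
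$p\ge2$, and let $\cF\subseteq\binom{[n]}r$ be nonempty. If
\begin{equation}\label{eq:key}
  m\ge n+\log\frac{|\cF|}{\epsilon}-\min_{\cR\in\cF}H_p(X|X_{\cR}),
\end{equation}
then with probability at least $1-1/a$ over $G$, all $\cR\in\cF$ satisfy
\begin{equation}\label{eq:leak}
  I(\tX;X_{\cR})\le\frac p{p-1}\log\Bigl(1+(a\epsilon)^{\frac{p-1}p}\Bigr).
\end{equation}
For every $G$, the scheme of Sec.~\ref{sec:scheme} returns $f(X)$.
\end{theorem}

In the terms of Claim~\ref{claim}, this gives the following. The range
$\epsilon\le1$ covers the one used in the proof in~\cite{icc}, which
assumes $\epsilon<1$.

\begin{corollary}\label{cor}
Let $X$ have any distribution, and let $a>1$, $p\ge2$, and
$0<\epsilon\le1$.
\begin{enumerate}[label=\roman*)]
\item The conclusion of Claim~\ref{claim} holds whenever
\[
  m\ge n+\log(1/\epsilon)-H_p(X)+r+\log\tbinom nr .
\]
\item Under~\eqref{eq:printed}, with probability at least $1-1/a$, ICC
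holds with leakage $\frac1s\log(1+(a(nq)^r\epsilon)^s)$. If also $p\ge3$
and $\epsilon\le(nq)^{-2r}$, the conclusion of Claim~\ref{claim} holds.
\item Suppose that
\begin{equation}\label{eq:used}
  m\ge n+p+\log(1/\epsilon)-\min_{\cR,z}H_p(X|X_{\cR}=z),
\end{equation}
or that~\eqref{eq:printed} holds and the symbols of $X$ are independent.
Then each fixed $\cR$ satisfies $I(\tX;X_{\cR})\le\epsilon_c$ with
probability at least $1-1/a$.
\end{enumerate}
\end{corollary}

By part~ii), if $q$, $r$, $a$, $p$ are fixed and $\epsilon=n^{-\omega(1)}$,
the key size of~\cite{icc} does give negligible leakage. In general it does
not, as the next two propositions show.

\begin{proposition}[Many subsets]\label{prop:many}
Let the symbols of $X$ be independent, with $X_1$ non-uniform and
$X_2,\dots,X_n$ uniform, and let $r=2t<n$ for an integer $t\ge1$. Then
both~\eqref{eq:printed} and~\eqref{eq:used} hold whenever
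$m\ge r+p+1+\log(1/\epsilon)$. However, if $q^m<\binom{n-1}t$, then for
every $G$ there is an $\cR$ with $I(\tX;X_{\cR})\ge1$.
\end{proposition}

\begin{example}\label{ex}
In Proposition~\ref{prop:many}, take $q=p=r=a=2$, $n=2^{18}$,
$\epsilon=2^{-12}$, and $m=17$. Claim~\ref{claim} promises leakage
$\epsilon_c<0.31$ bits for at least half of all codes, yet every code leaks
a full bit. Theorem~\ref{thm:main} and~\eqref{eq:chain} give leakage below
$0.07$ bits for at least half of all codes when $m=50$.

The failure persists for exponentially small $\epsilon$. Fix any $q$, $a$,
and integer $p\ge2$. For $t>p+1$, take $n=q^4t+1$, $\epsilon=q^{-t}$, and
$m=3t+p+1$. Then $\binom{n-1}t\ge q^{4t}>q^m$, so every code leaks a full
symbol, while $\epsilon_c\to0$ as $t\to\infty$.
\end{example}

\begin{proposition}[One subset]\label{prop:one}
Let $t\ge p+4$ be an integer, and put $r=2t$, $n=2r^2$, $m=n-t$, and
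$\epsilon=q^{p+3-t}$. For every $q$, there are a non-uniform $X$ and a
fixed $\cR$ such that~\eqref{eq:printed} holds even with $m-1$ in place of
$m$, and
\[
  \Pr\nolimits_G\bigl[I(\tX;X_{\cR})\ge1/8\bigr]\ge1-12q^{-t}.
\]
\end{proposition}

For fixed $a$ and $p$, this probability tends to $1$ and $\epsilon_c\to0$
as $t$ or $q$ grows. So Claim~\ref{claim} fails even if its probability is
read separately for each $\cR$.

\begin{remark}
Neither change in Corollary~\ref{cor}\,i) suffices alone. Replacing $h$ by
$r$ in~\eqref{eq:printed} is not enough, since $h=r$ in
Proposition~\ref{prop:many}. Adding $\log\binom nr$ is not enough either,
since for $q\ge\binom nr$ the spare key symbol in
Proposition~\ref{prop:one} already pays for it. Moreover, for the source of
Proposition~\ref{prop:many}, a random code needs
$m\ge\log\binom{n-1}r-3$ to keep the leakage below one symbol with
probability $1/2$ (Appendix~\ref{app:lower}).
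\end{remark}

\begin{remark}
The counterexamples correspond to two steps in~\cite[Sec.~V-A]{icc}. That
argument needs~\eqref{eq:used}. Its Eq.~(5) shows that~\eqref{eq:used}
implies~\eqref{eq:printed}, whereas the converse is required. It then
applies Markov's inequality to a single worst pair $(\cR,z)$, although the
worst pair depends on $G$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Decoding was verified in Sec.~\ref{sec:scheme}. Fix $\cR\in\cF$ and write
$P(z)=p_{X_{\cR}}(z)$. Let $\Delta_z$ be the quantity $\Delta(Y)$ of
Lemma~\ref{lem:collision} when $Y$ has the law of $X$ given $X_{\cR}=z$,
and put
\[
  W_{\cR}=\sum_zP(z)\,\Delta_z^{\,s}.
\]
For every $G$,
\begin{align}
  I(\tX;X_{\cR})
  &\le\sum_zP(z)\bigl(n-H(\tX|X_{\cR}=z)\bigr)\nonumber\\
  &\overset{(a)}{\le}\sum_zP(z)\log(1+\Delta_z)\nonumber\\
  &\overset{(b)}{\le}\frac1s\log(1+W_{\cR}),\label{eq:pointwise}
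\end{align}
where $(a)$ is~\eqref{eq:shannon}, and $(b)$ follows from
$(1+u)^s\le1+u^s$ for $u\ge0$ and concavity of the logarithm. Averaging
over $G$,
\begin{align*}
  \bigl(\bE_G\,W_{\cR}^{1/s}\bigr)^s
  &\overset{(c)}{\le}\sum_zP(z)\,(\bE_G\,\Delta_z)^s\\
  &\overset{(d)}{\le}q^{\,s(n-m-H_p(X|X_{\cR}))}
   \overset{(e)}{\le}\bigl(\epsilon/|\cF|\bigr)^s,
\end{align*}
where $(c)$ is Minkowski's inequality in $L^{1/s}$, $(d)$ follows
from~\eqref{eq:mean} and~\eqref{eq:arimoto}, and $(e)$ is~\eqref{eq:key}.

Thus $\sum_{\cR\in\cF}W_{\cR}^{1/s}$ has mean at most $\epsilon$. By
Markov's inequality, it is at most $a\epsilon$ with probability at least
$1-1/a$. In that event $W_{\cR}\le(a\epsilon)^s$ for all $\cR\in\cF$,
and~\eqref{eq:pointwise} gives~\eqref{eq:leak}.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor}}

Since $a>1$, $\epsilon\le1$, and $1/p\le s<1$, we have
$(a\epsilon)^s\le a\epsilon^{1/p}$. So the bound~\eqref{eq:leak} is at most
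$\epsilon_c$. Part~i) is now Theorem~\ref{thm:main} with
$\cF=\binom{[n]}r$, together with~\eqref{eq:chain}.

For part~ii), note that $r+\log\binom nr\le\log(nq)^r$.
Hence~\eqref{eq:printed} and~\eqref{eq:chain} imply~\eqref{eq:key} for
$\cF=\binom{[n]}r$, with $(nq)^r\epsilon$ in place of $\epsilon$. This
gives the stated leakage. If $p\ge3$ and $(nq)^r\le\epsilon^{-1/2}$, then
$((nq)^r\epsilon)^s\le\epsilon^{s/2}\le\epsilon^{1/p}$, so this leakage is
at most $\epsilon_c$.

For part~iii), take $\cF=\{\cR\}$. By~\eqref{eq:worst},
condition~\eqref{eq:used} implies~\eqref{eq:key}. For independent symbols,
$H_p(X|X_{\cR}=z)=H_p(X)-H_p(X_{\cR})$, so~\eqref{eq:printed}
and~\eqref{eq:used} coincide.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:many}}\label{sec:many}

Here $H_p(X)\ge n-1$ and $h=r$, and the symbols are independent. This gives
the first assertion.

For the second, we use the pigeonhole argument of the Hamming bound. The
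columns of $G$ lie in $\bF_q^m$ and $q^m<\binom{n-1}t$. So two distinct
$t$-subsets $A,A'$ of $\{2,\dots,n\}$ have the same column sum. The nonzero
vector $v=\mathbf 1_A-\mathbf 1_{A'}$ satisfies $Gv^{\top}=0$, and therefore
\[
  \tX v^{\top}=Xv^{\top}.
\]
For any $\cR\supseteq A\cup A'$, this symbol is a function of $\tX$ and
also of $X_{\cR}$. It is uniform on $\bF_q$, so
$I(\tX;X_{\cR})\ge1$.\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:one}}

Split $[n]$ into $2r$ blocks of size $r$. Let $X$ be uniform over the
$2r(q^r-1)$ nonzero vectors that are supported within a single block. Then
$H_p(X)\ge r=2t$. Every $r$-subset $\cR$ misses at least half of the
blocks, so $\Pr[X_{\cR}=0]\ge1/2$. It follows that
$h\le\frac p{p-1}\log2\le2$. The right side of~\eqref{eq:printed} is thus
at most
\[
  n+p+(t-p-3)-2t+2=m-1 .
\]

Now let $\cR$ be the first block. With probability $1/(2r)$ we have
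$X_{\cR}\ne0$. Any such value of $X_{\cR}$ determines $X$, and leaves at
most $q^m$ possible values for $\tX$. Hence, for every $G$,
\[
  H(\tX|X_{\cR})\le n-\frac{n-m}{2r}=n-\frac14 .
\]
On the other hand, \eqref{eq:mean} gives $\bE_G\,\Delta(X)\le q^{-t}$. By
Markov's inequality, $\Delta(X)\le1/12$ with probability at least
$1-12q^{-t}$. In that event, \eqref{eq:shannon} and $(13/12)^8<2$ give
$H(\tX)\ge n-1/8$. Subtracting, $I(\tX;X_{\cR})\ge1/8$.\hfill\IEEEQED

\appendices

\section{Inequality Proof}\label{app:chain}

To prove~\eqref{eq:chain}, let $w_z=\sum_{x:\,x_{\cR}=z}p_X(x)^p$. The term
indexed by $z$ in~\eqref{eq:arimoto} equals $w_z^{1/p}$, and there are at
most $q^r$ terms. By H\"older's inequality,
\[
  \sum_zw_z^{1/p}\le q^{rs}\Bigl(\sum_zw_z\Bigr)^{1/p}
  =q^{-s(H_p(X)-r)} .
\]

\section{Key Size for Random Codes}\label{app:lower}

Take the source of Proposition~\ref{prop:many}, and put
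$M=\binom{n-1}r$. First let $G$ be uniform over all matrices. Its column
sums over the $M$ subsets of size $r$ of $\{2,\dots,n\}$ are uniform and
pairwise independent, because two distinct nonzero $0/1$ vectors are
linearly independent. The number of vanishing sums has mean $Mq^{-m}$ and
variance at most this mean. By Chebyshev's inequality, no sum vanishes with
probability at most $q^m/M$.

A vanishing sum forces $I(\tX;X_{\cR})\ge1$, as in Sec.~\ref{sec:many}.
Also, $G$ has rank $m$ with probability at least
$\prod_{i\ge1}(1-2^{-i})>1/4$. Hence, in either ensemble,
\[
  \Pr\nolimits_G\Bigl[\max_{\cR}I(\tX;X_{\cR})<1\Bigr]\le4q^m/M .
\]
For this probability to reach $1/2$, we need $m\ge\log(M/8)\ge\log M-3$.

\end{document}
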